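\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\title{Optimality of Motzkin's Method among Deterministic Limited-Memory Algorithms for the Linear Feasibility Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Motzkin's method, the fully greedy case of the \textit{Sampling Kaczmarz Motzkin} (SKM) algorithm, halves the largest violation of a system of linear inequalities in $O(H^2)$ iterations, where $H$ is a Hoffman constant. Several momentum schemes have been proposed to improve this rate. Classical lower bounds exclude an improvement only for $H\le\sqrt n$, where $n$ is the number of variables. We prove that for every $H\le n$, any deterministic method that keeps at most $n/\mathrm{polylog}(n)$ vectors and combines them with the selected rows needs $H^2/\mathrm{polylog}(n)$ iterations, however its coefficients are chosen. With $n$ vectors, $O(n\log n)$ iterations suffice. The same quadratic bound holds for arbitrary deterministic algorithms with $n\,\mathrm{polylog}(n)$ bits of memory. It follows that, up to logarithms, the subgradient method is optimal among such algorithms at every accuracy $\epsilon\ge1/n$. This settles the linear-memory case of a question of Woodworth and Srebro in that range.\\

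\textit{\textbf{Keywords:}} Motzkin Method, Sampling Kaczmarz Motzkin Algorithm, Nesterov's Acceleration, Limited Memory, Lower Bounds

\textit{\textbf{MSC 2020:}} 90C05, 90C25, 90C60, 65F10, 68Q17

\section{Introduction}
This paper concerns iterative methods for the \textit{Linear Feasibility} (LF) problem
\begin{align}
Ax\le b,\qquad A\in\R^{m\times n},\quad b\in\R^m, \label{eq:lf}
\end{align}
with many more constraints than variables. The rows $a_i^T$ have unit length and the solution set $P$ is nonempty. Write $\phi(x)=\max_i(a_i^Tx-b_i)^+$ for the largest violation at $x$. By Hoffman's theorem \cite{hoffman}, some finite $H$ satisfies
\begin{align}
\dist(x,P)\le H\,\phi(x)\qquad\text{for all }x\in\R^n. \label{eq:hoff}
\end{align}

Motzkin's method \cite{agmon,motzkin} projects onto the most violated constraint, and the randomized Kaczmarz method \cite{sv,ll} projects onto a random one. The SKM algorithm of De Loera, Haddock and Needell \cite{skm} takes the most violated of $\beta$ sampled constraints. All three store one vector, and their iteration bounds are quadratic in a condition number.

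For equations with randomly chosen rows, Liu and Wright \cite{lw} made this dependence linear by storing a second vector. Morshed, Islam and Noor-E-Alam \cite{askm} proposed the \textit{Accelerated} SKM (ASKM) algorithm to obtain a similar gain for inequalities with greedily chosen rows, and they studied further momentum variants in \cite{gskm}. Smoothing does give a linear dependence \cite{nesterov}, but each of its steps combines all $m$ rows. The question raised by \cite{askm} is whether a few extra vectors can achieve this with one greedy row per step.

For $H\le\sqrt n$ the answer is negative, by the resisting oracle of Nemirovski and Yudin \cite{ny}. That argument spends a new dimension on every iteration, so it stops after about $n$ iterations. Indeed, cutting plane methods need only $O(n\log 2H)$ iterations. A stronger lower bound must therefore use the limit on storage.

Woodworth and Srebro \cite{ws} asked for such bounds for deterministic convex minimization, in which the inverse accuracy plays the role of $H$. Bounds superlinear in $n$ were obtained in \cite{mssv,bzj,cp,mns}. The largest of these is $\tilde\Omega(n^{8/5})$, at an inverse accuracy of order $n^{6.5}$ \cite{mns}, and all of them lie far below $H^2$. Blanchard \cite{blanchard} proved a nearly quadratic bound for an oracle that may return any separating hyperplane; see also \cite{yb}. Such bounds do not apply to greedy selection, where every answer must maximize the residual in one fixed system.

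In this work we prove the quadratic bound for greedy selection throughout the range $H\le n$. To our knowledge, it is the first bound for a greedy or subgradient oracle that matches the classical method beyond $H=\sqrt n$. Section \ref{sec:alg} defines the algorithms covered, and Section \ref{sec:conv} states and proves the theorem. Section \ref{sec:comp} draws consequences for existing methods, and Section \ref{sec:conc} concludes.

\section{Limited-Memory SKM Algorithms}\label{sec:alg}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_\Sigma^2=x^T\Sigma x$, and $\mathbf 1$ for the all-ones vector. For a subspace $U$, the orthogonal projector is $\Pi_U$, and $\Sigma_U$ is the compression of a symmetric matrix $\Sigma$ to $U$. Throughout, $\ell=\ln n$. Asymptotic notation refers to $n\to\infty$ and is uniform in all other parameters. A tilde hides powers of $\ell$.

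\subsection{Two classes of methods}
At a point $x$, the \textit{SKM oracle} samples $\beta$ of the $m$ indices uniformly at random. It returns the pair $(a_i,b_i)$ that maximizes $a_i^Tx-b_i$ in the sample, with ties resolved by the smallest index. For $\beta=m$ this is Motzkin's rule. A method may know $m,n,\beta$ and $H$, and it sees the system only through this oracle. Any point that it outputs counts as an iterate.

\begin{algorithm}[h]
\caption{A $k$-vector method}\label{alg:vec}
\begin{algorithmic}
\STATE Start from a fixed subspace $X_1\subset\R^n$ of dimension at most $k$;
\FOR{$t=1,2,\dots$}
\STATE Choose $x_t\in X_t$ and receive $(a_{i_t},b_{i_t})$ from the oracle;
\STATE Choose a subspace $X_{t+1}\subset X_t+\R a_{i_t}$ of dimension at most $k$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{An $M$-bit method}\label{alg:bit}
\begin{algorithmic}
\STATE Start from a fixed state $\mu_1\in\{0,1\}^M$;
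\FOR{$t=1,2,\dots$}
\STATE Compute $x_t\in\R^n$ from $(t,\mu_t)$ and receive $(a_{i_t},b_{i_t})$ from the oracle;
\STATE Compute $\mu_{t+1}\in\{0,1\}^M$ from $(t,\mu_t,a_{i_t},b_{i_t})$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm \ref{alg:vec}, $X_t$ is the span of the stored vectors. Arithmetic is exact, and each choice may be any deterministic function of the entire history. SKM is a $1$-vector method. ASKM, the variants in \cite{gskm} and the heavy ball method are $2$-vector methods whenever their parameters are fixed in advance or computed from the history. Conjugate-direction, Anderson and bundle schemes with bounded storage are also of this form.

Algorithm \ref{alg:bit} is the model of \cite{ws}. Its two maps are arbitrary Borel functions, so its iterates need not lie in the span of the rows.

\section{Convergence Analysis}\label{sec:conv}
Motzkin's step $x_{t+1}=x_t-\phi(x_t)a_{i_t}$ satisfies the classical estimate
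\begin{align}
\dist(x_{t+1},P)^2\le\dist(x_t,P)^2-\phi(x_t)^2\le(1-H^{-2})\dist(x_t,P)^2. \label{eq:motz}
\end{align}
Start at $x_1=0$ and sum the first inequality. Then one of the first $\lceil4H^2\rceil$ iterates has $\phi(x_t)\le\phi(0)/2$. Our theorem says that the methods of Section \ref{sec:alg} can be prevented from improving on the origin at all.

\begin{theorem}\label{th:main}
There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, $1\le H\le n$ and $H^2\le\beta\le m$. Consider either
\begin{itemize}
\item[(a)] a $k$-vector method with $k\le n/\ell^{10}$, and put $T_0=H^2/\ell^{25}$; or
\item[(b)] an $M$-bit method with $n\le M\le n^2/\ell^{10}$, and put $T_0=nH^2/(M\ell^{25})$.
\end{itemize}
Then there is a matrix $A\in\R^{m\times n}$ with unit rows such that the system $Ax\le-\mathbf 1$ has a full-dimensional solution set, satisfies \eqref{eq:hoff}, and yields
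\[
\phi(x_t)\ge\phi(0)=1\qquad\text{for all }t\le T_0 .
\]
This holds surely if $\beta=m$, and with probability at least $1-1/n$ over the samples otherwise.
\end{theorem}

We have not optimized the powers of $\ell$. The matrix is built while the method runs. A new row must leave all earlier greedy answers unchanged, and there are too many earlier iterates to make it orthogonal to them. Instead we keep the set of admissible rows large in a Gaussian measure, and remove only a small cap from it at each iteration. Each row is a short \textit{signal} plus long \textit{noise}. The noise lies almost in the row space of a random matrix $G$, and the signals determine a solution in $\ker G$. We change the signal before the method can form a vector near $\ker G$ that is correlated with it.

\begin{remark}
The use of a hidden random matrix, with a count of the nearly orthogonal vectors that a small memory can produce, is due to Marsden, Sharan, Sidford and Valiant \cite{mssv}. Adaptive choice of new directions against deterministic methods appears in \cite{bzj}, and correlation with a fresh direction in \cite{cp}. Lemma \ref{lem:sub} plays the role of the marked subspace of Menart, Nikolov and Shamir \cite{mns}. The count in case (a) of Lemma \ref{lem:rand} resembles the proof that generic matrices are rigid \cite{valiant}. We use no results from these papers. The main new ingredients are the Gaussian resisting oracle and Lemma \ref{lem:shift}, which replace their barrier terms and ordered offsets.
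\end{remark}

We use five standard facts.
\begin{itemize}
\item[(F1)] Linear images of log-concave distributions are log-concave. The standard deviation of a nonnegative log-concave random variable is at most its mean \cite{prekopa,bp}.
\item[(F2)] Let $0<\delta\le1/2$. An independent sample of size at least $Cn'D\ln(2D)\,\delta^{-1}\ln(1/\delta)$ from a probability measure on $\R^{n'}$ meets, with probability at least $0.9$, every polyhedron of measure at least $\delta$ defined by at most $D$ inequalities. Here $C$ is absolute \cite{behw}.
\item[(F3)] The centered Gaussian measure of a finite intersection of symmetric slabs is at least the product of their measures \cite{sidak}.
\item[(F4)] Take an $h'\times d'$ matrix, $h'\ge d'$, with independent $N(0,1/n)$ entries. With probability at least $1-2e^{-u^2/2}$, its singular values are within $(\sqrt{d'}+u)/\sqrt n$ of $\sqrt{h'/n}$. A function of the matrix that is $1$-Lipschitz in the Frobenius norm exceeds its median by $u$ with probability at most $e^{-nu^2/2}$ \cite{ds}.
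\item[(F5)] For $D\ge v\ge2$, any $D$ polynomials of degree at most $\Delta$ in $v$ real variables realize at most $(50\Delta D/v)^v$ sign patterns in $\{-,0,+\}^D$ \cite[Theorem 6.2.1]{matousek}.
\end{itemize}

The first lemma shows that a polyhedron retains much of its Gaussian mass under a long shift, provided the shift is short on the span of any few facet normals.

\begin{lemma}\label{lem:shift}
Let $S=\{y:z_j^Ty\le\theta_j,\ j=1,\dots,D\}$ have standard Gaussian measure $e^{-\lambda}$, where $\lambda\ge1$. Suppose that $|u^Tz|\le\|z\|/10$ whenever $z$ is in the span of at most $\lfloor\lambda\rfloor+1$ of the $z_j$. If $0<\sigma^2\le1/(8\ln 2D)$, then $S$ has measure at least $e^{-10\lambda/\sigma^2}$ under $N(u,\sigma^2I)$.
\end{lemma}

\begin{proof}
We may assume that all $z_j\ne0$. Let $\bar y$ and $\Gamma\succ0$ be the mean and covariance of the standard Gaussian conditioned on $S$. This law has relative entropy $\lambda$ with respect to $N(0,I)$. Projection does not increase relative entropy, and Gaussians maximize entropy for a given covariance. Hence, for every subspace $U$,
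\begin{align}
\|\Pi_U\bar y\|^2+\big(\tr\Gamma_U-\dim U-\ln\det\Gamma_U\big)\le2\lambda. \label{eq:ent}
\end{align}
Both terms on the left are nonnegative. Applying (F1) to the slack $\theta_j-z_j^Ty$ gives
\begin{align}
\theta_j-z_j^T\bar y\ge\|z_j\|_\Gamma. \label{eq:slack}
\end{align}

Start from $U=\{0\}$. As long as some $z_j$ has $\|z_j\|_\Gamma<\dist(z_j,U)/5$, add it to $U$. The number $\det\Gamma_U$ is the Gram determinant of the chosen vectors in the $\Gamma$ inner product, divided by their Euclidean Gram determinant. Hadamard's inequality therefore gives $\det\Gamma_U\le25^{-\dim U}$. Since $\ln25>3$, \eqref{eq:ent} implies $\dim U\le\lambda$.

When the process stops, put $u'=u-\Pi_Uu$. The hypothesis gives $\|\Pi_Uu\|\le1/10$ and, for every $j$,
\[
|z_j^Tu'|=|u^T(z_j-\Pi_Uz_j)|\le\dist(z_j,U)/10\le\|z_j\|_\Gamma/2 .
\]
Let $\pi=N(\bar y+u',\sigma^2\Gamma)$. By \eqref{eq:slack}, a sample from $\pi$ violates a given inequality with probability at most $e^{-1/(8\sigma^2)}\le1/(2D)$. Thus $\pi(S)\ge1/2$. By \eqref{eq:ent} for the whole space, the relative entropy of $\pi$ with respect to $\pi'=N(u,\sigma^2I)$ is
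\[
\frac{\|\bar y-\Pi_Uu\|^2}{2\sigma^2}+\frac{\tr\Gamma-n-\ln\det\Gamma}{2}\le\frac{2\lambda+0.01}{\sigma^2}+\lambda\le\frac{4\lambda}{\sigma^2}.
\]
It is also at least $\pi(S)\ln(1/\pi'(S))-\ln2$. Hence $\ln(1/\pi'(S))\le10\lambda/\sigma^2$.
\end{proof}

\noindent\textbf{Definition of the parameters.} In the next three lemmas we assume $\sqrt n\le H\le n$. Put
\[
N=\Big\lceil\frac{H^2}{n\ell^{15}}\Big\rceil,\quad R=N\ell^7,\quad \rho=\frac Rn,\quad \nu=\sqrt{R\ell},\quad \Lambda=\frac{\nu\sqrt n}{3\ell},\quad r=\lfloor3\ell\rfloor+1 .
\]
There will be $N$ phases of $s$ iterations each, where
\begin{align*}
\text{case (a):}\quad&K=\lceil n/\ell^9\rceil,&s&=\lfloor n/\ell^8\rfloor;\\
\text{case (b):}\quad&K=\lceil M\ell/n\rceil,&s&=\lfloor n/(K\ell^8)\rfloor.
\end{align*}
Let $T=Ns$ and $d=\lceil K\ell^3\rceil$. In both cases, for large $n$,
\begin{align}
\rho\le2\ell^{-8},\qquad \ell^8\le\nu^2\le n,\qquad \ell^4\le d\le3n/\ell^6,\qquad T_0\le T\le2H^2/\ell^8. \label{eq:par}
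\end{align}

\noindent\textbf{Definition of the rows.} Let $h=\lfloor n/4\rfloor$. Draw the following independently:
\begin{itemize}
\item a matrix $G\in\R^{h\times n}$ with $N(0,1/n)$ entries;
\item $J=\lceil e^{300\ell^3}\rceil$ standard Gaussian pairs $(\eta_j,\xi_j)\in\R^n\times\R^h$;
\item a set $\W$ of $\lceil e^{4d\ell}\rceil$ samples from $N(0,\rho I_n)$.
\end{itemize}
Put
\[
E=\ker G,\qquad F=E^\perp,\qquad\Sigma=I+\nu^2G^TG,\qquad g_j=\eta_j+\nu G^T\xi_j .
\]
Call a vector $w$ \textit{typical} if $\|w\|^2\le2R$ and $\|\Pi_Ew\|^2\ge R/2$. Let $c(w,j,j')$ be the unique point of norm $\Lambda$ on the segment from $w+g_j/(3\ell)$ to $w+g_{j'}/\ell$. If there is no unique such point, set $c(w,j,j')=\Lambda e_1$. The rows of $A$ will have the form $c(w,j,j')/\Lambda$.

\medskip
\noindent\textbf{Definition of the reachable sets.} In case (a) there is one reachable set $Q$, consisting of all linear combinations of at most $2s$ of the $g_j$. In case (b) there is a reachable set $Q(t,\mu)$ for each $t\le T$ and each state $\mu$. It consists of all iterates $x_{t'}$ with $t\le t'<t+s$ that the method can produce from $\mu_t=\mu$ when it is fed arbitrary pairs $(c(w,j,j')/\Lambda,-1)$ with $w\in\pm\W$.

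\begin{lemma}\label{lem:rand}
With positive probability all of the following hold.
\begin{itemize}
\item[(i)] The $h$ singular values of $G$ lie in $[0.4,1.6]$. Every $w\in\W$ is typical. For every $j$, we have $\|\eta_j\|,\|\xi_j\|\le2\sqrt n$ and $0.45\le\|g_j\|/(\nu\sqrt n)\le0.55$.
\item[(ii)] The pairs $(\eta_j,\xi_j)$ meet every polyhedron with at most $n^2$ inequalities and standard Gaussian measure at least $e^{-270\ell^3}$. The set $\W$ meets every polyhedron with at most $e^{\ell^4}$ inequalities and $N(0,\rho I)$-measure at least $e^{-3d\ell}$.
\item[(iii)] If $W$ is spanned by at most $d$ elements of one reachable set, then $\|Gx\|\ge\|x\|/4$ on a subspace of $W$ of codimension at most $2K$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) consists of $e^{o(n)}$ conditions. Each fails with probability $e^{-\Omega(n)}$, by (F4), chi-square tail bounds and $\nu\to\infty$. Part (ii) holds with probability at least $0.8$ by (F2). It remains to show that (iii) holds with probability $1-o(1)$.

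Restrict a matrix with $h'\ge n/5$ rows and independent $N(0,1/n)$ entries to a fixed subspace of dimension at most $d$. Denote the singular values by $\sigma_j$. The quantity
\[
\Big(\sum_j\big((|\sigma_j-\sqrt{h'/n}|-1/20)^+\big)^2\Big)^{1/2}
\]
is $1$-Lipschitz in the Frobenius norm, since the vector of singular values is. Its median is zero because $d=o(n)$. By (F4),
\begin{align}
\Pr\big[\,|\sigma_j-\sqrt{h'/n}|>1/10\text{ for at least $K$ indices }j\,\big]\le e^{-nK/800}. \label{eq:conc}
\end{align}

\textit{Case (a).} Let $Z$ and $\Xi$ be the matrices with columns $\eta_j/\sqrt n$ and $\xi_j/\sqrt n$. Then $W=(Z+\nu G^T\Xi)U$, where $U\subset\R^J$ has a basis of $d'\le d$ vectors, each supported on $2s$ coordinates.

Fix $d'$ and the supports, which can be done in $e^{O(ds\ell^3)}$ ways. At most $2ds\le n^2$ coordinates are involved. By Cramer's rule, the entries of $\Pi_U$ on these coordinates have the form $\psi_{ij}/\psi$ with $\psi>0$. Here $\psi_{ij}$ and $\psi$ are polynomials of degree at most $2d$ in the $2d's$ basis coefficients. The signs of
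\[
\psi_{ij}-\theta\psi,\qquad\theta\in n^{-4}\mathbb Z\cap[-1,1],
\]
determine $\Pi_U$ to within $n^{-4}$ entrywise, and hence to within $n^{-2}$ in operator norm. By (F5) there are $n^{O(ds)}$ sign patterns. Choose one representative subspace for each pattern that occurs. In total there are $e^{O(ds\ell^3)}=e^{o(nK)}$ representatives, none of which depends on the random draw.

Apply \eqref{eq:conc} to $Z$ and $\Xi$ on every representative. Under (i), any $n^2$ columns of $Z$ or $\Xi$ form a matrix of norm at most $2n$. Passing from a representative to $U$ therefore moves each singular value by at most $2/n$. So, with probability $1-o(1)$, every $U$ has a subspace of codimension at most $2K$ on which
\[
\|\Xi u\|\ge\|u\|/3\qquad\text{and}\qquad\|Zu\|\le2\|u\| .
\]
For such $u$, the vector $y=\nu G^T\Xi u\in F$ satisfies $\|Gy\|\ge0.4\|y\|$ and $\|Zu\|\le15\|y\|/\nu$. Hence $x=y+Zu$ satisfies $\|Gx\|\ge\|x\|/4$.

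\textit{Case (b).} Condition on $\W$ and on the pairs $(\eta_j,\xi_j)$. A list of $d$ elements of one reachable set is described by $t$, $\mu$, and $d$ sequences of fewer than $s$ triples $(w,j,j')$. The number of descriptions is
\[
e^{O(M+d^2s\ell)}=e^{O(nK/\ell)} .
\]
Fix one description. Let $L\subset\R^h$ be spanned by the $\xi_j$ occurring in it, so that $\dim L\le2ds=o(n)$. The rows fed to the method, and hence $W$, depend on $G$ only through $\Pi_LG$. The matrix $\Pi_{L^\perp}G$ is independent of $\Pi_LG$. In an orthonormal basis of $L^\perp$, it is a Gaussian matrix with $n/4-o(n)$ rows. Since $\|Gx\|\ge\|\Pi_{L^\perp}Gx\|$, the claim follows from \eqref{eq:conc} and a union bound.
\end{proof}

Fix an outcome with these three properties. If $w$ is typical, then by (i) the first endpoint in the definition of $c(w,j,j')$ has norm below $\Lambda$ and the second has norm above $\Lambda$. Thus $c(w,j,j')$ does lie on the segment.

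Lemma \ref{lem:shift} involves combinations of current iterates with iterates from any earlier time. The next lemma confines such combinations, up to a small error, to one common subspace plus a few further directions.

\begin{lemma}\label{lem:sub}
Let $Q$ be a reachable set and $B$ a subspace of dimension at most $K$. There is a subspace $W_0$ of dimension at most $d$ with the following property. For every subspace $Y$ of dimension at most $r$, there is a subspace $V_Y\perp W_0$ of dimension $O(\ell^3)$ such that
\begin{align}
\dist(x,W_0+V_Y)\le8\|x\|_\Sigma/\nu \label{eq:near}
\end{align}
whenever $x\in B+Y+\spn Q'$ with $Q'\subset Q$ and $|Q'|\le r$.
\end{lemma}

\begin{proof}
For a subspace $W$, let $\lambda_j\ge1$ be the eigenvalues of $\Sigma_W$ and put
\[
\Psi(W)=\sum_j\Big(\ln\frac{\nu^2}{16\lambda_j}\Big)^+=\max_{U\subset W}\ \Big(-\ln\det\frac{16\,\Sigma_U}{\nu^2}\Big).
\]
The two expressions agree by Cauchy interlacing, with $U=\{0\}$ contributing $0$. In particular $\Psi$ is monotone under inclusion. Each summand is at most $\ell$, so interlacing also gives
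\begin{align}
\Psi(W+\R x)\le\Psi(W)+\ell. \label{eq:up}
\end{align}
For $U\subset W$ and $x\notin W$, comparing Gram determinants gives
\[
\det\Sigma_{U+\R x}\le\det\Sigma_U\cdot\|x\|_\Sigma^2/\dist(x,W)^2 .
\]
Taking $U$ to be a maximizer and using $\ln4>1$, we obtain
\begin{align}
\dist(x,W)>8\|x\|_\Sigma/\nu\quad\Longrightarrow\quad\Psi(W+\R x)\ge\Psi(W)+1. \label{eq:down}
\end{align}

By Lemma \ref{lem:rand}(iii) and \eqref{eq:up}, we have $\Psi(B+\spn Q_0)\le3K\ell$ for every $Q_0\subset Q$ with $|Q_0|\le d$. Among these sets choose one for which
\[
\Psi(B+\spn Q_0)-|Q_0|/(2r)
\]
is within $1$ of its supremum. Comparison with the empty set gives $|Q_0|\le2r(3K\ell+1)\le d/3$. Put $W_0=B+\spn Q_0$, which has dimension at most $d$.

Given $Y$, start from $W=W_0+Y$. As long as some $x\in B+Y+\spn Q'$ with $|Q'|\le r$ has $\dist(x,W)>8\|x\|_\Sigma/\nu$, add $Q'$ to $W$. Suppose that $j$ rounds have been made, with $jr\le d/2$, and let $Q_1$ be the union of the added sets. Then \eqref{eq:down}, \eqref{eq:up} and the choice of $Q_0$ give
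\[
\Psi(W_0)+j\le\Psi(W)\le\Psi(W_0+\spn Q_1)+r\ell\le\Psi(W_0)+j/2+1+r\ell .
\]
Hence $j\le2r\ell+2$. Because $r(2r\ell+3)\le d/2$, the process stops within $2r\ell+2$ rounds. Take $V_Y$ to be the orthogonal complement of $W_0$ in the final $W$.
\end{proof}

We can now choose a signal that remains usable for a whole phase.

\begin{lemma}\label{lem:sig}
Let $i\le N$, and suppose the method has reached iteration $t_0=(i-1)s+1$. Let $w_1,\dots,w_{i-1}$ be typical, and in $\pm\W$ in case (b). Put $p_{i-1}=\sum_{i'<i}\Pi_Ew_{i'}$. There is a typical $w$, belonging to $\W$ in case (b), with the following properties.
\begin{itemize}
\item[(i)] We have $|w^Tp_{i-1}|\le1$. Moreover $|w^Tz|\le\sqrt\rho\,\ell^2\|z\|$ for all $z=\Pi_E\eta_j$ and all $z=\Pi_Ew_{i'}$ with $i'<i$.
\item[(ii)] Let $t_0\le t<t_0+s$. Suppose that every answer in iterations $t_0,\dots,t-1$ has the form $(c(w',j,j')/\Lambda,-1)$ with $w'\in\{w_1,\dots,w_{i-1},w,-w\}$. Then $|w^Tx|\le\|x\|_\Sigma/10$ for every $x$ in the span of at most $r$ of $x_1,\dots,x_t$.
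\end{itemize}
\end{lemma}

\begin{proof}
In case (a), apply Lemma \ref{lem:sub} with $B=X_{t_0}+\spn(w_1,\dots,w_{i-1})$, whose dimension is at most $k+N\le K$. In case (b), apply it with $B=\{0\}$ and $Q=Q(t_0,\mu_{t_0})$. Let $Y$ range over the $e^{O(\ell^2)}$ subspaces spanned by at most $r$ iterates before $t_0$. Define a polyhedron $\mathcal P$ of vectors $w$ by two groups of slabs:
\begin{itemize}
\item $|w^Tz|\le n^{-2}\|z\|$, for $z=p_{i-1}$ and for $z$ in an orthonormal basis of $W_0$;
\item $|w^Tz|\le\sqrt\rho\,\ell^2\|z\|$, for the vectors $z$ listed in (i) and for $z$ in an orthonormal basis of each $V_Y$.
\end{itemize}
Under $N(0,\rho I)$, each of the at most $d+1$ slabs in the first group has measure at least $n^{-2}/2$. Each of the $e^{O(\ell^3)}$ slabs in the second has measure at least $1-2e^{-\ell^4/2}$. By (F3), $\mathcal P$ has measure at least $e^{-3d\ell}=e^{-o(n)}$.

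Every $w\in\mathcal P$ satisfies (i), because $\|p_{i-1}\|\le n^2$. It also satisfies
\[
\|\Pi_{W_0+V_Y}w\|^2\le dn^{-4}+O(\rho\ell^7)=O(1/\ell).
\]
Recall that $\|x\|\le\|x\|_\Sigma$ and $\nu^2=R\ell$. For typical $w\in\mathcal P$ and any $x$ covered by \eqref{eq:near}, it follows that
\begin{align}
|w^Tx|\le\|\Pi_{W_0+V_Y}w\|\,\|x\|+\sqrt{2R}\,\frac{8\|x\|_\Sigma}{\nu}=O(\ell^{-1/2})\,\|x\|_\Sigma. \label{eq:corr}
\end{align}

\textit{Case (b).} Choose $w\in\mathcal P\cap\W$ by Lemma \ref{lem:rand}(ii). The iterates $x_{t_0},\dots,x_t$ belong to $Q$, so \eqref{eq:corr} proves (ii).

\textit{Case (a).} Let $L$ range over the $e^{O(s\ell^3)}=e^{o(n)}$ spans of at most $2s$ of the $g_j$. Each space $B+Y+L$ has dimension $o(n)$, whereas $\dim F=h$. By chi-square tail bounds, a sample $w$ from $N(0,\rho I)$ is typical and satisfies
\begin{align}
\dist\big(\Pi_Fw,\ \Pi_F(B+Y+L)\big)\ge\sqrt R/4\qquad\text{for all }Y,L, \label{eq:far}
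\end{align}
except with probability $e^{-\Omega(n)}$. So some $w\in\mathcal P$ has both properties.

By the rule of Algorithm \ref{alg:vec}, any $x$ as in (ii) can be written as $x=x'+\alpha w$ with $x'\in B+Y+L$ for some $Y$ and $L$. By \eqref{eq:far},
\[
\|x\|_\Sigma\ge0.4\,\nu\|\Pi_Fx\|\ge0.1\,\nu|\alpha|\sqrt R .
\]
Since $\|w\|_\Sigma\le3\nu\sqrt R$, this gives $\|x'\|_\Sigma\le31\|x\|_\Sigma$ and $|\alpha|\,\|w\|^2\le20\,\ell^{-1/2}\|x\|_\Sigma$. As $L\subset Q$, estimate \eqref{eq:corr} applies to $x'$. Therefore $|w^Tx|=O(\ell^{-1/2})\|x\|_\Sigma$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Suppose first that $H\ge\sqrt n$. Let $\gamma=N(0,\Sigma)$. Given signs $\varepsilon_1,\dots,\varepsilon_N\in\{\pm1\}$, answer the method by Algorithm \ref{alg:adv}. Every choice in it is made by a fixed rule from what has happened so far.

\begin{algorithm}[h]
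\caption{The resisting oracle}\label{alg:adv}
\begin{algorithmic}
\STATE $C_0\leftarrow\R^n$;
\FOR{$i=1,\dots,N$}
\STATE Take $w$ from Lemma \ref{lem:sig} and set $w_i\leftarrow\varepsilon_iw$;
\STATE If $i=1$, start the list $\mathcal L$ with the vector $c(w_1,1,1)$;
\FOR{$t=(i-1)s+1,\dots,is$}
\STATE Read $x_t$ and set $\theta\leftarrow\max_{c\in\mathcal L}c^Tx_t$;
\IF{$\gamma(\{c\in C_{t-1}:c^Tx_t>\theta\})>n^{-3}$}
\STATE Choose $\theta'>\theta$ so that $S_t=\{c\in C_{t-1}:c^Tx_t\ge\theta'\}$ has $\gamma(S_t)=n^{-3}$;
\STATE Append to $\mathcal L$ a vector $c(w_i,j,j')\in S_t$;
\ENDIF
\STATE Set $f_t\leftarrow\max_{c\in\mathcal L}c^Tx_t$ and answer $(c/\Lambda,-1)$ for the first maximizer $c$;
\STATE $C_t\leftarrow\{c\in C_{t-1}:c^Tx_t\le f_t\}$;
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textit{Step 1: the new vector exists.} The threshold $\theta'$ exists by continuity. The set $\Sigma^{-1/2}S_t$ has standard Gaussian measure $e^{-3\ell}$. It is defined by at most $n^2$ inequalities, with normals $\pm\Sigma^{1/2}x_{t'}$ for $t'\le t$. By Lemma \ref{lem:sig}(ii), the shift $u=\Sigma^{-1/2}w_i$ satisfies the hypothesis of Lemma \ref{lem:shift}.

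For a standard Gaussian pair $(\eta,\xi)$, the vector $\eta+\nu G^T\xi$ has law $\gamma$. So, for both $\sigma=1/(3\ell)$ and $\sigma=1/\ell$, the polyhedron
\[
\{(\eta,\xi):\ w_i+\sigma(\eta+\nu G^T\xi)\in S_t\}
\]
has standard Gaussian measure at least $e^{-270\ell^3}$. By Lemma \ref{lem:rand}(ii), there are $j$ and $j'$ such that $w_i+g_j/(3\ell)$ and $w_i+g_{j'}/\ell$ lie in $S_t$. By convexity, so does $c(w_i,j,j')$.

\textit{Step 2: the answers are greedy and show no progress.} By induction, $\mathcal L\subset C_t$ after iteration $t$, and the sets $C_t$ decrease. Thus no vector appended later exceeds $f_t$ at $x_t$. The answer at iteration $t$ therefore comes from the first maximizer in the final list as well.

Each iteration removes $\gamma$-measure at most $n^{-3}$, so $\gamma(C_t)\ge1-1/n>1/2$. Since $\gamma$ is centered, this forces $f_t\ge0$. With right-hand side $-\mathbf 1$ we get
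\[
\phi(x_t)=1+f_t/\Lambda\ge1\qquad\text{for all }t\le T .
\]

\textit{Step 3: the Hoffman bound.} Steps 1 and 2 hold for every choice of signs. Now take the signs independent and uniform, and put $p=p_N=\sum_i\Pi_Ew_i$. Consider the sums
\[
\eta_j^Tp=\sum_iw_i^T\Pi_E\eta_j\qquad\text{and}\qquad w_i^T(p-p_i)=\sum_{i'>i}w_{i'}^T\Pi_Ew_i .
\]
They are sums of martingale differences, bounded by $2\ell^2\sqrt R$ and $\ell^2\sqrt{2\rho R}$ respectively, by Lemma \ref{lem:sig}(i). By Azuma's inequality, each sum exceeds $\ell^2\sqrt N$ times its increment bound in absolute value with probability at most $2e^{-\ell^4/2}$. There are only $J+N$ sums. Using $R=N\ell^7$ and \eqref{eq:par}, we can fix signs for which
\[
|\eta_j^Tp|\le2R\sqrt\ell\qquad\text{and}\qquad|w_i^T(p-p_i)|\le2R\,\ell^{-7/2}\qquad\text{for all }i,j .
\]

Since $Gp=0$, we have $g_j^Tp=\eta_j^Tp$. Hence every $c=c(w_i,j,j')\in\mathcal L$ satisfies
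\[
c^Tp\ \ge\ \|\Pi_Ew_i\|^2-1-2R\,\ell^{-7/2}-2R\,\ell^{-1/2}\ \ge\ R/3 .
\]
Lemma \ref{lem:sig}(i) also gives $\|p\|^2\le N(2R+2)\le3NR$. For the unit vector $x^*=-p/\|p\|$ and every row $a=c/\Lambda$, it follows that
\begin{align}
a^Tx^*\le-\frac{R}{3\Lambda\sqrt{3NR}}=-\sqrt{\frac{\ell}{3nN}}\le-\frac1H, \label{eq:margin}
\end{align}
where we used $nN\le2H^2$. Consequently $x+H\phi(x)x^*\in P$ for every $x$, which proves \eqref{eq:hoff}. The point $2Hx^*$ lies in the interior of $P$.

\textit{Step 4: small $H$.} For $H<\sqrt n$ we use the classical construction \cite{ny}. If $T_0<1$, any system with equal unit rows will do. Otherwise let $T=\lfloor T_0\rfloor$. At iteration $t\le T$, append a unit row orthogonal to $x_1,\dots,x_t$ and to all earlier rows, and answer with the first maximizer in the list. Then $f_t\ge0$, and later rows vanish at $x_t$, so the conclusions of Step 2 hold. Minus the sum of the rows, divided by $\sqrt T$, is a unit vector $x^*$ with $a^Tx^*\le-1/H$ for every row, as in \eqref{eq:margin}.

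\textit{Step 5: sampling.} In both constructions the list has $m_0\le3H^2/\ell^8\le m$ entries. Form $A$ by repeating each row at least $m/(2m_0)$ times, keeping the order of the list. This changes neither $P$ nor $\phi$. If the sample at iteration $t$ contains a copy of the intended answer, the SKM oracle returns that answer. This is always so for $\beta=m$. In general it fails with probability at most $e^{-\beta/(2m_0)}\le e^{-\ell^8/6}$. A union bound over $T\le n^2$ iterations completes the proof.
\end{proof}

\section{Comparison with Existing Methods}\label{sec:comp}
\subsection{Comparison of Motzkin's method and its momentum variants}
Theorem \ref{th:main} excludes an accelerated linear rate, even one with a polynomial prefactor.

\begin{corollary}
Let $n$ be large, $\sqrt n\le H\le n$ and $\beta=m\ge H^2$. Suppose a $k$-vector method with $k\le n/\ell^{10}$ satisfies
\[
\dist(x_t,P)\le n^{10}e^{-t/\tau}\dist(0,P)
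\]
for all $t$ on every system obeying \eqref{eq:hoff}. Then $\tau\ge H^2/(22\,\ell^{26})$.
\end{corollary}

\begin{proof}
On the system of Theorem \ref{th:main}(a), $\dist(0,P)\le H\le n$. At $t=\lfloor T_0\rfloor\ge T_0/2$ we have $\dist(x_t,P)\ge\phi(x_t)\ge1$. Hence $t/\tau\le11\ell$.
\end{proof}

By \eqref{eq:motz}, Motzkin's method attains $\tau=2H^2$ with one vector. The dependence on storage is therefore abrupt. At $H=n$, halving the violation takes $\tilde\Theta(n^2)$ iterations for every $k$ from $1$ to $n/\ell^{10}$. At $k=n$ the restriction disappears, and the center of gravity method takes $O(n\log n)$.

\begin{remark}
Theorem 1 of \cite{askm} states a rate for ASKM that involves only the spectrum of $A$. That estimate cannot hold in the stated generality. For $A=I_n$, $b=0$, $\beta=n$ and starting point $\mathbf 1$, it predicts a contraction by $e^{-\Omega(\sqrt n)}$ within $n/2$ iterations, although half of the coordinates have not yet moved. Theorem \ref{th:main} shows that no other deterministic rule for computing the momentum parameters from the history yields a polynomial gain over \eqref{eq:motz} for $H\le n$.
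\end{remark}

\subsection{Comparison with first-order methods for convex minimization}
Algorithms \ref{alg:vec} and \ref{alg:bit} also describe methods for minimizing a convex function $f$, with a subgradient in place of the row and the value $f(x_t)$ in place of the right-hand side.

\begin{corollary}\label{cor:cvx}
Let $n\ge n_0$ and $1/n\le\epsilon\le1/2$. Suppose a deterministic method produces an $\epsilon$-minimizer among its first $T$ iterates, for every $1$-Lipschitz convex function with a minimizer in the unit ball and every choice of subgradients. With $k$ or $M$ as in Theorem \ref{th:main},
\[
T>\frac{1}{4\epsilon^2\ell^{25}}\quad\text{for a $k$-vector method},\qquad T>\frac{n}{4M\epsilon^2\ell^{25}}\quad\text{for an $M$-bit method}.
\]
\end{corollary}

\begin{proof}
Take $H=1/(2\epsilon)$ and $\beta=m=n^2$. Run the method on a linear system by passing it the value $a_{i_t}^Tx_t$ and the vector $a_{i_t}$. Let $A$ be the matrix given by Theorem \ref{th:main}, and put
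\[
f(x)=\max\{-1/H,\ \max_ia_i^Tx\}.
\]
This function is convex and $1$-Lipschitz. By \eqref{eq:margin} it attains its minimum $-2\epsilon$ at the unit vector $x^*$. For $t\le T_0$ we have $f(x_t)=a_{i_t}^Tx_t\ge0$. So the method has received correct values and subgradients of $f$, and its error is still at least $2\epsilon$.
\end{proof}

The subgradient method uses $O(\epsilon^{-2})$ queries and $O(n\log(1/\epsilon))$ bits \cite{ws}. The deterministic query complexity with $\tilde O(n)$ bits is therefore $\tilde\Theta(\epsilon^{-2})$ for $1/n\le\epsilon\le1/2$. Table \ref{tab:1} compares the lower bounds at this memory size.

\begin{table}[h]
\centering
\caption{Lower bounds for deterministic first-order methods with $\tilde O(n)$ bits, up to logarithmic factors.}\label{tab:1}
\begin{tabular}{|l|c|c|c|}
\hline
Source & Accuracy $\epsilon$ & Lower bound & Subgradient method\\ \hline
\cite{ny} & $\epsilon\ge n^{-1/2}$ & $\epsilon^{-2}$ & $\epsilon^{-2}$\\ \hline
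\cite{bzj} & $n^{-4}$ & $n^{4/3}$ & $n^{8}$\\ \hline
\cite{mns} & $n^{-6.5}$ & $n^{8/5}$ & $n^{13}$\\ \hline
Corollary \ref{cor:cvx} & $\epsilon\ge n^{-1}$ & $\epsilon^{-2}$ & $\epsilon^{-2}$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}
For Hoffman constants up to the dimension, Motzkin's method is optimal up to logarithms among deterministic methods that use one greedy row per iteration and have limited storage. This holds for any scheme that combines up to $n/\mathrm{polylog}(n)$ vectors, and for any algorithm with nearly linear bit memory.

The result has three limitations. For $H>n$ it gives only the bound obtained at $H=n$. The bit bound loses a factor $M/n$, so for $M$ above about $n^{7/5}$ the bound of \cite{mns}, at its much smaller accuracy, is the larger one. Finally, the hard system is built from the iterates of the method, so the proof does not cover methods with their own source of randomness.

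\end{document}
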